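# A short proof of the primal-dual formulation of minimum profit conditions in day-ahead electricity auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uniform price day-ahead electricity auctions with a linear network and with bids carrying a minimum profit or maximum payment condition (MP bids). The main theorem of Madani and Van Vyve on these auctions says that one mixed integer linear system describes the primal, dual and complementarity conditions of all selections of MP bids at once. We prove it from an accounting identity and a closed formula for the multipliers. The formula depends only on the prices and the selection, and treats accepted and rejected bids together. No duality theorem and no prior economic interpretation of the multipliers is needed. The formula also shows exactly which big-M constants are valid.

## 1 Introduction

### 1.1 Uniform prices and MP bids

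An MP bid ties several bid curve steps to a single on/off decision, with a fixed cost and with minimum acceptance ratios. Such bids make the auction non-convex, so an equilibrium with uniform prices need not exist. European market rules respond by allowing a profitable bid to be rejected, while forbidding the acceptance of a bid that loses money.

Once the accepted MP bids are chosen, quantities and prices are governed by the primal, dual and complementarity conditions of a linear program. There are exponentially many choices, and the complementarity conditions are not linear. Madani and Van Vyve [1, Theorem 2] show that all these systems can be replaced by a single mixed integer linear one, the Uniform Market Clearing Feasible Set (UMFS). Their market clearing program and their decomposition method both rest on this result.

### 1.2 Contribution and structure of the paper

We give a short, self-contained proof of that theorem. Its delicate half asks for multipliers that respect the big-M bounds of UMFS, although the given multipliers can be arbitrarily large. We do not estimate or repair the given multipliers of the MP bids. We discard them and write down new ones from the prices. The new ones are feasible by construction, and one chain of inequalities shows that they do not increase the dual objective.

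Section 2 gives an example and the model. Section 3 reviews earlier work, proves the theorem, and derives its consequences for big-M constants and MP conditions. Sections 4 and 5, which the proof does not use, treat ramping constraints and strengthened Benders cuts.

## 2 Market clearing solutions

### 2.1 Where the difficulty lies: a toy example

We borrow the one-period, one-location instance of [1, Section 2.1]. Two buyers ask for 11 MW at 50 EUR/MW and 14 MW at 10 EUR/MW. Two plants each offer 10 MW at 10 EUR/MW, with start-up costs of 100 and 200 EUR and no minimum output.

Accept the first plant and reject the second. The first buyer receives 10 MW and the price is 50 EUR/MW. The first plant earns 300 EUR, and the second misses a profit of 200 EUR.

The multipliers need not equal these amounts. For every $\lambda\ge0$, the values in Table 1, with zero surplus for the buyers, satisfy all the conditions of Section 2.3.

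| Plant | $s_h^{max}$ | $s_h^{min}$ | $s_c$ | $du^a_c$ | $du^r_c$ |
|---|---|---|---|---|---|
| Accepted | $400$ | $0$ | $300+\lambda$ | $\lambda$ | $0$ |
| Rejected | $400+\lambda$ | $\lambda$ | $0$ | $0$ | $200+\lambda$ |

*Table 1: Unbounded multipliers for a single market outcome.*

UMFS bounds the last two columns by constants. Whatever these are, the point violates them for large $\lambda$. A bound on prices therefore does not suffice, and other multipliers must be produced. Our formula returns those with $\lambda=0$.

### 2.2 Notation and primal conditions

The model is that of [1], with the network written in matrix form. All index sets are finite.

| Symbol | Meaning |
|---|---|
| $i\in I$ | hourly bids |
| $c\in C$, $h\in H_c$ | MP bids and their steps |
| $j$ | any hourly bid or step, with location $l(j)$ and period $t(j)$ |
| $Q_j$, $P^j$ | quantity (negative for a sale) and limit price |
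| $r_h\in[0,1]$, $F_c$ | minimum acceptance ratio and fixed cost |
| $E$, $A$, $w$ | network data |
| $x_j$, $u_c$, $n$ | accepted fraction, on/off decision, network variables |
| $\pi$, $v$ | prices of electricity and of network resources |
| $s=(s_i,s_h^{max},s_h^{min},s_c)$ | multipliers of the bid constraints |
| $du^a_c$, $du^r_c$ | multipliers for forcing acceptance and rejection |

We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, so that $a=a^+-a^-$. Let $q(x)_{l,t}$ be the sum of $Q_jx_j$ over all $j$ at location $l$ and period $t$. The primal conditions are

$$0\le x_i\le1,\qquad r_hu_c\le x_h\le u_c\quad(h\in H_c),\qquad u_c\in\{0,1\},\tag{1}$$

$$q(x)=En,\qquad An\le w,\tag{2}$$

and welfare is

$$W=\sum_jP^jQ_jx_j-\sum_cF_cu_c .$$

### 2.3 Dual and complementarity conditions for a bid selection

We use the abbreviations

$$g_j=Q_j\,(P^j-\pi_{l(j),t(j)}),\qquad \sigma_c=\sum_{h\in H_c}(s_h^{max}-r_hs_h^{min})-F_c .$$

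A bid selection is a partition $C=C_a\cup C_r$, with $u_c=1$ on $C_a$ and $u_c=0$ on $C_r$. Its dual program has a variable $du^a_c$ only for $c\in C_a$, and a variable $du^r_c$ only for $c\in C_r$. We represent the absent variables by zeros, which amounts to

$$(1-u_c)\,du^a_c=0,\qquad u_c\,du^r_c=0.\tag{3}$$

The dual conditions then read

$$s_i\ge g_i,\qquad A^\top v=E^\top\pi,\qquad s,\,v,\,du^a,\,du^r\ge0,\tag{4}$$

$$s_h^{max}-s_h^{min}=g_h,\tag{5}$$

$$s_c+du^r_c-du^a_c\ge\sigma_c,\tag{6}$$

and the dual objective is

$$D=\sum_is_i+\sum_c(s_c-du^a_c)+v^\top w .$$

The complementarity conditions require the following products to vanish:

$$\begin{gathered}
s_i(1-x_i),\qquad x_i(s_i-g_i),\qquad v_m(w-An)_m,\\
s_h^{max}(u_c-x_h),\qquad s_h^{min}(x_h-r_hu_c),\\
s_c(1-u_c),\qquad u_c(s_c+du^r_c-du^a_c-\sigma_c).
\end{gathered}\tag{7}$$

The list in [1] also contains $(1-u_c)du^a_c$ for $c\in C_a$ and $u_cdu^r_c$ for $c\in C_r$. In both, the first factor is zero.

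A **market clearing solution** (MCS) is a point satisfying (1)–(6) at which all products (7) vanish. With the zeros of (3) deleted, these are exactly the solutions of the primal, fixing, dual and complementarity conditions of [1, Section 3.2.1], for the selection given by $u$.

## 3 One linear system for all bid selections

### 3.1 Earlier arguments: literature review

Pricing a non-convex market by fixing the binary decisions and dualizing is due to O'Neill et al. [5]. For European block bids, Madani and Van Vyve [3] replace complementarity by one inequality between the two objectives. They introduce UMFS in [2, Theorem 1], for block bids and minimum income orders, and give explicit big-M values for block bids. That model has no fractional minimum acceptance ratios and no fixed costs in the objective.

The theorem for MP bids appears in [1] with a sketch that refers back to [2]. The sketch uses the optimality conditions of linear programming. For the big-M constraints it uses an interpretation of $du^a$ and $du^r$ as upper bounds on losses and missed surpluses, obtained separately for accepted and rejected bids [1, Lemmas 2 and 4]. The lift it describes only fills in zeros, which by Section 2.1 is not always enough. The statements in [1, 2] do allow the multipliers to change, and the idea of changing them is already in [2]. In particular, the proof of Lemma 2 there shifts the pair $(s_c,du^a_c)$ and bounds step multipliers from below by positive parts.

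Madani, Ruiz, Siddiqui and Van Vyve [4, Propositions 1 and 2] later relate commitment prices to realized and missed profits. They note that the dual constraint of a rejected bid can be taken tight. Müller [7] studies the same market rule for general bids, as a program with equilibrium constraints.

Lemma 1 below is the textbook computation behind complementary slackness [9]. Splitting the duality gap among participants is also familiar from convex hull pricing [6]. Our contribution is the treatment of part (II), where formula (13) and inequality (14) replace both the interpretation lemmas and any case-by-case adjustment of multipliers.

### 3.2 A direct proof

**UMFS** is the set of points satisfying (1), (2), (4)–(6) and

$$W\ge D,\tag{8}$$

$$du^a_c\le M_cu_c,\qquad du^r_c\le M_c(1-u_c).\tag{9}$$

As in [1], prices are confined to a range $|\pi_{l,t}|\le\bar\pi$, and $M_c$ is chosen to cover the loss or missed profit of bid $c$ over this range. To make the choice precise, put

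$$\beta_c=\sum_{h\in H_c}(g_h^+-r_hg_h^-)-F_c .\tag{10}$$

This number depends only on $\pi$. It is the best profit that $c$ can make when switched on, because $g_h^+-r_hg_h^-$ is the maximum of $g_hx_h$ over $r_h\le x_h\le1$. The requirement on $M_c$ is

$$M_c\ge|\beta_c|\quad\text{for all prices in the range.}\tag{11}$$

For example, $M_c^0=|F_c|+\sum_{h\in H_c}|Q_h|(|P^h|+\bar\pi)$ satisfies it. Corollary 1 will show that our lift also works for every other choice of constants for which the theorem holds.

**Theorem 1** (Madani and Van Vyve [1, Theorem 2]).

*(I) Every point of UMFS is an MCS for the selection $C_a=\{c\mid u_c=1\}$, $C_r=\{c\mid u_c=0\}$.*

*(II) For any selection, every MCS $(x,u,n,\pi,v,s,du^a,du^r)$ with prices in the range has a lift $(x,u,n,\pi,v,\tilde s,\widetilde{du}^a,\widetilde{du}^r)$ in UMFS.*

Both parts use the following identity.

**Lemma 1** (The gap). *Under (1)–(6), the products (7) are nonnegative and their sum is $D-W$.*

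*Proof.* Every factor in (7) is nonnegative by (1), (2), (4) and (6). Let $p_c=\sum_{h\in H_c}g_hx_h-F_cu_c$ be the profit of bid $c$. Since $\pi^\top q(x)=\pi^\top En=v^\top An$, we have $W=\sum_ig_ix_i+\sum_cp_c+v^\top An$. Hence

$$D-W=\sum_i(s_i-g_ix_i)+v^\top(w-An)+\sum_c(s_c-du^a_c-p_c).$$

The first two terms are the sum of the first row of (7). For each $c$, conditions (5) and (3) respectively give

$$\begin{aligned}
\sum_{h\in H_c}\big[s_h^{max}(u_c-x_h)+s_h^{min}(x_h-r_hu_c)\big]&=u_c\sigma_c-p_c,\\
s_c(1-u_c)+u_c(s_c+du^r_c-du^a_c-\sigma_c)&=s_c-du^a_c-u_c\sigma_c .
\end{aligned}\tag{12}$$

So the other two rows of (7) sum to the third term. ∎

*Proof of Theorem 1.* (I) Since $u$ is binary and $du^a,du^r\ge0$, the bounds (9) imply (3). By Lemma 1 and (8), the products (7) are nonnegative with sum at most zero. They all vanish.

(II) Keep $x,u,n,\pi,v$ and the $s_i$, and set

$$\boxed{\ \tilde s_h^{max}=g_h^+,\quad \tilde s_h^{min}=g_h^-,\quad \tilde s_c=u_c\beta_c^+,\quad \widetilde{du}^a_c=u_c\beta_c^-,\quad \widetilde{du}^r_c=(1-u_c)\beta_c^+.\ }\tag{13}$$

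Conditions (1), (2), (4) and (5) are immediate, and (9) follows from (11). As $\tilde\sigma_c=\beta_c$, condition (6) reads $\beta_c^+-u_c\beta_c^-\ge\beta_c$, which is true.

It remains to check (8). By (4) and (5), the original multipliers satisfy $s_h^{max}-g_h^+=s_h^{min}-g_h^-\ge0$. Thus

$$\sigma_c-\beta_c=\sum_{h\in H_c}(1-r_h)(s_h^{max}-g_h^+)\ge0 .$$

Multiplying (6) by $u_c$, and using (3) and $u_cs_c\le s_c$, we obtain

$$\tilde s_c-\widetilde{du}^a_c=u_c\beta_c\le u_c\sigma_c\le s_c-du^a_c .\tag{14}$$

Summing over $c$ gives $\tilde D\le D$, and $D=W$ by Lemma 1. ∎

### 3.3 Big-M constants and MP conditions

The economic meaning of the multipliers now follows from the proof.

**Observation 1.** *At every MCS and for every $c$,*

$$p_c=s_c-du^a_c=u_c\beta_c,\qquad du^a_c\ge u_c\beta_c^-,\qquad du^r_c\ge(1-u_c)\beta_c^+ .$$

*Proof.* Both lines of (12) vanish, so $p_c=s_c-du^a_c$. We have $p_c\le u_c\beta_c$ by (1) and (10), and (14) gives the reverse inequality. The bound on $du^a_c$ follows because $s_c,du^a_c\ge0$. The bound on $du^r_c$ is trivial if $u_c=1$. If $u_c=0$, then $s_c=du^a_c=0$ by (7) and (3), so (6) gives $du^r_c\ge\sigma_c\ge\beta_c$, while $du^r_c\ge0$ by (4). ∎

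**Corollary 1** (Arbitrary constants). *Let the $M_c$ be arbitrary. An MCS has a lift in UMFS if and only if (13) is such a lift. This happens exactly when $M_c\ge\beta_c^-$ on $C_a$ and $M_c\ge\beta_c^+$ on $C_r$.*

*Proof.* The stated inequalities say that (13) satisfies (9), which was the only use of (11) in the proof of Theorem 1. They therefore make (13) a lift. Conversely, any lift is an MCS by part (I), with the same $u$ and $\pi$. Observation 1 and (9), applied to that lift, give the inequalities. ∎

The MP condition of bid $c$ is $p_c\ge0$. It is a minimum profit condition for a seller and a maximum payment condition for a buyer.

**Corollary 2** (MP conditions). *For prices in the range, $(x,u,n,\pi,v)$ extends to an MCS satisfying all MP conditions if and only if it extends to a point of UMFS with $du^a=0$.*

*Proof.* If an MCS has $p_c=u_c\beta_c\ge0$ for all $c$, its lift (13) has $\widetilde{du}^a=0$. Conversely, a point of UMFS with $du^a=0$ is an MCS with $p_c=s_c\ge0$. ∎

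When $du^a=0$, eliminating $du^r$ from (6) and (9) leaves

$$s_c\ge\sigma_c-M_c(1-u_c).\tag{15}$$

Together with (1), (2), (4), (5) and (8), this is the feasible set of the program MarketClearing-MPC of [1].

## 4 Including ramping constraints

The ramping constraints of [1, Section 4] have the form $R_cx_c\le b_cu_c$, where $x_c=(x_h)_{h\in H_c}$. They bring multipliers $y_c\ge0$. In (5) and in $\sigma_c$, the quantities $g_h$ and $F_c$ are replaced by

$$g'_h=g_h-(R_c^\top y_c)_h,\qquad F'_c=F_c-b_c^\top y_c,$$

and the terms of $y_c^\top(b_cu_c-R_cx_c)$ join the products (7). The first line of (12) remains true once these terms are added to its left-hand side. Lemma 1 and part (I) follow as before.

For part (II), take $M_c\ge M_c^0$. Replace $y_c$ by $u_cy_c$, and apply (10) and (13) with the resulting $g'_h$ and $F'_c$. Call the new value of (10) $\beta'_c$. The dual conditions hold as before. So does (14), since $y_c$ is unchanged when $u_c=1$ and both middle terms vanish when $u_c=0$.

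Only (9) needs a new check. A rejected bid has $\beta'_c=\beta_c\le M_c^0$. For an accepted bid, $R_cx_c\le b_c$ gives

$$\beta'_c\ \ge\ \sum_{h\in H_c}g'_hx_h-F'_c\ \ge\ p_c\ \ge\ -M_c^0 .$$

Theorem 1 therefore holds with ramping constraints.

## 5 Strengthened Benders cuts

Let $G$ be the projection of the feasible set of MarketClearing-MPC on $z=(x,u,n)$. The cuts below come from [3] for block bids. They are extended to mixed integer bids in [8], and are derived for MP bids from the Farkas lemma and the classical Benders cuts in [1, Theorems 6 and 7]. They can also be read directly from (15).

**Theorem 2** (Strengthened cuts). *Let $z^*\notin G$ satisfy (1) and (2). Every $z\in G$ with $W(z)\le W(z^*)$ satisfies*

$$\sum_{c\mid u_c^*=1}(1-u_c)\ge1 .$$

*Proof.* Otherwise $u^*\le u$. Take prices and multipliers that certify $z\in G$. They are linked to $z$ only through (8) and (15). Both remain true when $z$ is replaced by $z^*$, because $W(z^*)\ge W(z)$, $u^*\le u$ and $M_c\ge0$. Hence $z^*\in G$, a contradiction. ∎

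The cut is thus globally valid when $z^*$ maximizes welfare over a relaxation of $G$. It is valid in a branch-and-bound subtree when $z^*$ solves the relaxation at the root of that subtree.

## 6 Conclusions

The exactness of UMFS rests on two elementary facts. The duality gap is the sum of the complementarity products, and the multipliers (13) are feasible without increasing the dual objective. These multipliers give the smallest values of $du^a$ and $du^r$ compatible with the market outcome, so they fit the big-M bounds whenever any multipliers do.
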